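# Strong Consistency of the Lasso with Stationary Martingale Difference Errors: An Exact Criterion and the $L\sqrt{\log L}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Lahiri (2011) proved that the Lasso is strongly consistent for iid errors with mean zero, when the dimension is fixed, the penalty is $o(n)$, and the normalized Gram matrix of the nonrandom design has a nonsingular limit. We determine how much of this theorem survives for stationary martingale difference errors. An explicit integral test on the marginal law decides whether strong consistency holds for all such designs and all such error sequences with that law. When the test fails, we construct a design and ergodic errors for which, almost surely, no value of the penalty gives the correct sign at infinitely many sample sizes. The condition $\mathbf E|\epsilon_1|\sqrt{\log^+|\epsilon_1|}<\infty$ is sufficient, and the square root cannot be replaced by a function of smaller order. Under $\mathbf E|\epsilon_1|(\log^+|\epsilon_1|)^a<\infty$ with $a\ge 1/2$, the best almost sure rate that any tuning can guarantee is $o((\log n)^{1/2-a})$.

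*AMS subject classification.* Primary 62J07; secondary 60F15, 60G42.

*Keywords and phrases.* Penalized regression, weighted strong law, martingale differences, integral test.

## 1 Introduction

Suppose that we observe

$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom $\mathbf x_i\in\mathbb R^p$ and $p$ fixed. For $\lambda\ge0$, the Lasso of Tibshirani (1996) is

$$\widehat{\boldsymbol\beta}_n(\lambda)=\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda\|\mathbf u\|_1 . \tag{1.2}$$

The choice $\lambda=0$ gives least squares. The usual assumption on the design is

$$\mathbf C_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i'\to\mathbf C,\qquad \mathbf C\text{ nonsingular}. \tag{1.3}$$

Under (1.3) and $\lambda_n=o(n)$, Knight and Fu (2000) proved weak consistency for centered iid errors with finite variance. Chatterjee and Lahiri (2011, Theorem 2.1) obtained strong consistency from a first moment alone.

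Their proof rests on truncation and a convergent random series. One might therefore expect it to extend to stationary martingale differences, the standard model for conditionally heteroscedastic errors. For bounded designs it does, by the ergodic theorem. We show that under (1.3) it does not, and we identify all the marginal laws for which the extension is valid (Theorems 2.1 and 2.2). Among moment conditions, the threshold is

$$\mathbf E|\epsilon_1|\sqrt{\log^+|\epsilon_1|}<\infty .$$

If the design also has bounded empirical moments of order $q>2$, the exponent $1/2$ becomes $1/q$. Thus no finite moment of the design restores the first moment theorem. The counterexamples have one covariate, of size $O((\log i)^{1/q})$, and they defeat every choice of penalty, even one made with knowledge of $\boldsymbol\beta$. Theorems 2.3 and 2.4 give matching bounds on the almost sure rate under logarithmic moments.

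The closest earlier results are strong laws. For centered iid variables, Baxter et al. (2004) proved that $n^{-1}\sum x_i\epsilon_i\to0$ almost surely whenever $n^{-1}\sum|x_i|^q$ is bounded for some $q>1$. For identically distributed martingale differences that need not be stationary, Elton (1981) showed that $L\log L$ is the exact condition for the unweighted strong law. Hong (1992) studied weighted averages in that setting. Elton's counterexamples cannot be stationary, by the ergodic theorem, so a stationary counterexample has to exploit the weights. Without the martingale property, weighted ergodic theorems are subject to duality restrictions; see Demeter and Jones (2004). In regression, Lai et al. (1979) cover martingale differences with bounded variances. The Lasso bounds for dependent errors of Alquier and Doukhan (2011) and Wu and Wu (2016) use moments of order above one.

We borrow three ideas. A drift balanced by a jump too rare to be observed is the mechanism behind counterexamples of Elton's type. Running through residue classes on successive blocks is familiar from subsequence ergodic theorems, as in Bellow (1989). The pairing of positive and negative values in our upper bound is the one used in the Skorokhod embedding.

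Section 2 states the results, and Section 3 proves them.

## 2 Main Results

**2.1. Strong consistency.** For $2\le q<\infty$, let $\mathcal D_q$ be the class of designs satisfying (1.3) and

$$\sup_n\frac1n\sum_{i\le n}\|\mathbf x_i\|^q<\infty .$$

The class $\mathcal D_2$ consists of all designs satisfying (1.3).

Let $F$ be a law with a finite first moment and mean zero. Write $\mathcal M(F)$ for the class of strictly stationary sequences $(\epsilon_i)_{i\in\mathbb Z}$ with marginal law $F$ and $\mathbf E(\epsilon_i\mid\epsilon_l,\ l<i)=0$. A sequence is *causal* if $\epsilon_i=G(\xi_i,\xi_{i-1},\dots)$ for a measurable $G$ and iid $\xi_i$. Causal sequences are ergodic.

Define finite measures on $(0,\infty)$ by

$$\nu_\pm(A)=\mathbf E\big[|\epsilon_1|\,\mathbb 1(\pm\epsilon_1\in A)\big].$$

For $r\ge1$, put

$$h_\pm(r)=\inf_{t>0}\Big\{\nu_\mp\big(r^{q-1},\,t\big]+\nu_\pm\big(te^{r^q},\,\infty\big)\Big\}, \tag{2.1}$$

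where the first interval is empty if $t\le r^{q-1}$. Both functions are nonincreasing and tend to zero. Our criterion is the finiteness of

$$J_q(F)=\int_1^\infty\{h_+(r)+h_-(r)\}\,dr. \tag{2.2}$$

**Theorem 2.1.** *Let $2\le q<\infty$ and $J_q(F)<\infty$. For every error sequence in $\mathcal M(F)$, every design in $\mathcal D_q$ and every $\lambda_n=o(n)$,*

$$\widehat{\boldsymbol\beta}_n(\lambda_n)\to\boldsymbol\beta\quad\text{with probability (w.p.) }1.$$

The converse holds for each individual law.

**Theorem 2.2.** *Let $2\le q<\infty$ and $J_q(F)=\infty$. There are a causal sequence in $\mathcal M(F)$ and a design in $\mathcal D_q$, with $p=1$ and $|x_i|\le1+(\log_2i)^{1/q}$, such that the following hold w.p. 1.*

*(a) For every $\beta>0$, we have $\sup_{\lambda\ge0}\widehat\beta_n(\lambda)\le0$ for infinitely many $n$.*

*(b) For every $\beta$ and every $\lambda_n=O(n)$, we have $\liminf_n\widehat\beta_n(\lambda_n)=-\infty$.*

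Part (a) rules out all data-dependent tuning. Only almost sure convergence is lost. Indeed, truncating the errors at a fixed level $M$ and recentering conditionally gives

$$\mathbf E\Big\|\frac1n\sum_{i\le n}\mathbf x_i\epsilon_i\Big\|\le CMn^{-1/2}+C\,\mathbf E\big[|\epsilon_1|\mathbb 1(|\epsilon_1|>M)\big].$$

So the Lasso with $\lambda_n=o(n)$ remains weakly consistent.

The next result compares the criterion with moment conditions.

**Corollary 2.1.** *Let $2\le q<\infty$.*

*(a) $J_q(F)<\infty$ if $\mathbf E|\epsilon_1|(\log^+|\epsilon_1|)^{1/q}<\infty$. The same holds if either $\epsilon_1^+$ or $\epsilon_1^-$ has a finite moment of order $q/(q-1)$.*

*(b) If $0\le\psi(t)=o((\log t)^{1/q})$, some symmetric integrable $F$ has $\mathbf E|\epsilon_1|\psi(|\epsilon_1|)<\infty$ and $J_q(F)=\infty$.*

*(c) If $0\le\psi(t)\to\infty$, some symmetric integrable $F$ has $\mathbf E|\epsilon_1|\psi(|\epsilon_1|)=\infty$ and $J_q(F)<\infty$.*

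*(d) If $F$ is symmetric with density asymptotic to $ct^{-2}(\log t)^{-1-\gamma}$ as $t\to\infty$, where $c,\gamma>0$, then $J_q(F)<\infty$ if and only if $\gamma>1/q$.*

Parts (a) and (b) locate the optimal moment condition. Part (c) shows why an exact answer needs more than moments: gaps in the support can compensate for heavy tails.

**2.2. Rates of convergence.** Here the design is only required to satisfy (1.3).

**Theorem 2.3.** *Let the errors belong to $\mathcal M(F)$ and the design to $\mathcal D_2$.*

*(a) If $\mathbf E|\epsilon_1|(\log^+|\epsilon_1|)^a<\infty$ for some $a>0$, then*

$$\|\widehat{\boldsymbol\beta}_n(\lambda_n)-\boldsymbol\beta\|=o\big((\log n)^{1/2-a}\big)+O(\lambda_n/n)\quad\text{w.p. }1. \tag{2.3}$$

*(b) If the errors in (a) are independent, the first term in (2.3) can be replaced by $o((\log n)^{-a})$.*

*(c) If $\mathbf E|\epsilon_1|^\alpha<\infty$ for some $1<\alpha<2$, it can be replaced by $o(n^{-(\alpha-1)/\alpha})$, without independence.*

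Parts (b) and (c) are routine and are included for comparison. By (c), the polynomial rate of Chatterjee and Lahiri (2011, Theorem 2.3) is unaffected by this kind of dependence. On the logarithmic scale, the factor $\sqrt{\log n}$ separating (a) from (b) cannot be reduced.

**Theorem 2.4.** *Let $a>0$, let $0<\delta_n\downarrow0$, and put $\tau_n=\delta_n(\log n)^{1/2-a}$. There are a design in $\mathcal D_2$ with $p=1$ and causal stationary martingale difference errors with $\mathbf E|\epsilon_1|(\log^+|\epsilon_1|)^a<\infty$ such that*

$$\liminf_n\ \tau_n^{-1}\big(\widehat\beta_n(0)-\beta\big)=-\infty\quad\text{w.p. }1.$$

*If $a\ge1/2$ and $\beta>0$, then also*

$$\limsup_n\ \tau_n^{-1}\inf_{\lambda\ge0}\big|\widehat\beta_n(\lambda)-\beta\big|=\infty\quad\text{w.p. }1.$$

These lower bounds concern the Lasso path, including least squares. We make no claim about other estimators.

## 3 Proofs

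The letter $C$ denotes a finite constant that may change from line to line. Put $\mathbf W_n=n^{-1}\sum_{i\le n}\mathbf x_i\epsilon_i$. For large $n$, the optimality conditions for (1.2) give

$$\widehat{\boldsymbol\beta}_n(\lambda)-\boldsymbol\beta=\mathbf C_n^{-1}\Big(\mathbf W_n-\frac{\lambda}{2n}\mathbf s\Big),\qquad\|\mathbf s\|_\infty\le1. \tag{3.1}$$

For the upper bounds it therefore suffices to treat one coordinate of $\mathbf W_n$, and we take the $x_i$ to be scalars. For a design in $\mathcal D_q$ and $1\le s\le q$, summation by parts gives

$$\sum_i|x_i|^sc_i\le C\sum_ic_i\qquad\text{for all nonincreasing }c_i\ge0. \tag{3.2}$$

We use the ergodic theorem in the following form. Suppose that $f_i(M)\ge0$ is stationary in $i$ and nonincreasing in $M$, with $\mathbf Ef_0(M)\to0$ as $M\to\infty$. Then

$$\frac1n\sum_{i\le n}f_i(M_i)\to0\quad\text{w.p. 1 whenever }M_i\to\infty. \tag{3.3}$$

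This holds because the expectation of the upper limit is at most $\mathbf Ef_0(M)$ for every $M$.

Let $\kappa_i$ be a stationary version of the conditional law of $\epsilon_i$ given the past.

**Lemma 3.1.** *Let the errors belong to $\mathcal M(F)$ and let $\sum_{i\le n}x_i^2=O(n)$. Let $T_n>0$ be increasing and regularly varying with index greater than $1/2$, and suppose that $\sum_n\mathbf P(|\epsilon_1|>T_n)<\infty$. With $B_i=\int_{|u|>T_i}u\,\kappa_i(du)$,*

$$T_n^{-1}\sum_{i\le n}x_i(\epsilon_i+B_i)\to0\quad\text{w.p. }1.$$

**Proof of Lemma 3.1.** Put $\epsilon_i^*=\epsilon_i\mathbb 1(|\epsilon_i|\le T_i)$. Then $\epsilon_i^*=\epsilon_i$ eventually, and the variables $\epsilon_i^*+B_i$ are martingale differences. Let $N(u)=\#\{i:T_i<u\}$. Regular variation gives $\sum_{i\ge m}T_i^{-2}\le CmT_m^{-2}$. Hence, by (3.2),

$$\sum_i\frac{x_i^2\,\mathbf E(\epsilon_i^*+B_i)^2}{T_i^2}\le C\sum_i\mathbf E\min\Big(\frac{\epsilon_1^2}{T_i^2},1\Big)\le C\big(1+\mathbf EN(|\epsilon_1|)\big)<\infty .$$

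The martingale convergence theorem and Kronecker's lemma finish the proof. □

Both lower bounds use the following construction. Let $\mathcal J\subset\{2,3,\dots\}$ be infinite and put $d_j=2^j$. The inputs are:

- disjoint sets $K_j$, $j\in\mathcal J$, where $K_j$ consists of $d_j$ integers, each at least $d_j$;
- numbers $\pi_j\in(0,1]$ with $\sum_{j\in\mathcal J}\pi_j=\infty$;
- mean zero laws $F_0$ and $F_j$, $j\in\mathcal J$.

*The design.* Choose bijections $\rho_j:K_j\to\mathbb Z/d_j\mathbb Z$. For $k\in K_j$, let

$$I_k=\{i:\ 2^k<i\le2^{k+1},\ i\equiv\rho_j(k)\bmod d_j\},$$

so that $|I_k|=2^k/d_j$. Set

$$x_i=d_j^{1/q}\,\mathbb 1(i\in I_k)+\mathbb 1(q>2)\qquad(2^k<i\le2^{k+1},\ k\in K_j), \tag{3.4}$$

and $x_i=1$ for all other $i$.

Since $d_j\le k$, we have $|x_i|\le1+(\log_2i)^{1/q}$. The block $(2^k,2^{k+1}]$ contributes at most $C2^k$ to $\sum|x_i|^q$. If $q=2$, then $\sum_{i\le n}x_i^2=n+O(\log n)$. If $q>2$, the sum of $|x_i^2-1|$ over a block with $k\in K_j$ is $O(2^kd_j^{2/q-1})=o(2^k)$. In both cases $\mathbf C_n\to1$ and the design belongs to $\mathcal D_q$.

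*The errors.* For each $j\in\mathcal J$, independently, we run a clock $(Y_{ij})_{i\in\mathbb Z}$ with values in $(\mathbb Z/d_j\mathbb Z)\cup\{\mathrm{off}\}$. At each time the clock is reset with probability $\eta_j=2^{-\max K_j-2}$. A reset draws a fresh state, which is uniform on $\mathbb Z/d_j\mathbb Z$ with probability $\pi_j$ and off otherwise. Between resets, a running clock advances by one at each step, and a clock that is off stays off.

The state of a clock is determined by its last reset, and $\mathbf P(Y_{ij}=0)=\pi_j/d_j$. These probabilities are summable in $j$, so we may define

$$Z_i=\max\{j:Y_{ij}=0\},\qquad\max\emptyset=0.$$

The probabilities $z_j=\mathbf P(Z_0=j)$ do not depend on the laws $F_j$, and $z_j\le\pi_j/d_j$ for $j\in\mathcal J$.

Let $\epsilon_i=F_{Z_i}^{-1}(U_i)$, with iid uniform $U_i$ independent of the clocks. This sequence is stationary and causal. Its innovation $\xi_i$ consists of $U_i$ and the reset variables at time $i$. Given the clocks, the errors are independent with mean zero. They are therefore martingale differences whenever $\mathbf E|\epsilon_0|<\infty$.

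**Lemma 3.2.** *In this construction, suppose that $\mathbf E|\epsilon_0|<\infty$ and that positive numbers $g_j$ and $\tau_n$ satisfy the following conditions.*

*(i) $\sum_{j\in\mathcal J}g_j^{-1}\mathbf E[|\epsilon_0|\mathbb 1(Z_0>j)]<\infty$.*

*(ii) For all large $j\in\mathcal J$, all $k\in K_j$ and $2^{k-1}/d_j\le N\le2^k$, the average of $N$ independent draws from $F_j$ is at most $-g_j/2$ with probability at least $1/2$.*

*(iii) $n\tau_n\to\infty$, and $\max_{k\in K_j}(\tau_{2^k}+\tau_{2^{k+1}})=o(g_jd_j^{1/q-1})$. If $q>2$, then $\tau_n\equiv1$.*

*Then one of the two designs $(x_i)$ and $(-x_i)$ has $\liminf_nW_n/\tau_n=-\infty$ w.p. 1.*

**Proof of Lemma 3.2.** Let $E_j$ be the event that clock $j$ is running at time $0$ and is not reset during $[1,2^{\max K_j+1}]$. These events are independent and $\mathbf P(E_j)\ge\pi_j/2$, so infinitely many occur. On $E_j$, let $k(j)\in K_j$ be the integer with $\rho_j(k(j))=-Y_{0j}$. Then $Y_{ij}=0$, and hence $Z_i\ge j$, for every $i\in I_{k(j)}$.

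The variables $\mathbb 1(Z_i>j)$ and $\epsilon_i\mathbb 1(Z_i>j)$ are independent of clock $j$, and $\mathbf P(Z_i>j)\le2^{-j}$. Apply Markov's inequality conditionally on that clock, and then (i) and the Borel–Cantelli lemma. It follows that w.p. 1, for all large $j$ for which $E_j$ occurs,

$$\#\{i\in I_{k(j)}:Z_i>j\}\le\frac{|I_{k(j)}|}2,\qquad\sum_{i\in I_{k(j)}}|\epsilon_i|\mathbb 1(Z_i>j)\le\frac{g_j|I_{k(j)}|}8. \tag{3.5}$$

Now condition on all the clocks. They determine the infinitely many $j$ for which $E_j$ and the first inequality in (3.5) hold. For these $j$, the sums of $\epsilon_i$ over $\{i\in I_{k(j)}:Z_i=j\}$ are conditionally independent. By (ii), each such sum with $j$ large is at most $-g_j|I_{k(j)}|/4$ with probability at least $1/2$. This therefore happens infinitely often.

Combining this with (3.4) and (3.5), we find w.p. 1 infinitely many $j$ such that, with $k=k(j)$,

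$$2W_{2^{k+1}}-W_{2^k}\le-\frac18g_jd_j^{1/q-1}+\mathbb 1(q>2)\,2^{-k}\sum_{2^k<i\le2^{k+1}}\epsilon_i .$$

The last term tends to zero by the ergodic theorem. Thus (iii) gives $\limsup_n|W_n|/\tau_n=\infty$ w.p. 1.

It remains to fix the sign. Resample a single innovation $\xi_i$. Since $\sum\eta_j<\infty$, only finitely many clocks are affected, each until its next reset. So only finitely many errors change. As $n\tau_n\to\infty$, the indicators of

$$\{\liminf W_n/\tau_n=-\infty\}\quad\text{and}\quad\{\limsup W_n/\tau_n=\infty\}$$

are almost surely unchanged. Each event is therefore independent of every finite set of innovations, and has probability zero or one. At least one has probability one, and changing the sign of the design exchanges them. □

**Proof of Theorem 2.1.** By (3.1) and Lemma 3.1 with $T_i=i$, it suffices to show that $n^{-1}\sum_{i\le n}|x_iB_i|\to0$ w.p. 1.

The measures $u\,\kappa_i(du)$ and $v\,\kappa_i(-dv)$ on $(0,\infty)$ have the same total mass, because $\kappa_i$ has mean zero. Let $\Pi_i(du,dv)$ be their product divided by that mass, with $\Pi_i=0$ if the mass is zero. Then $\Pi=\mathbf E\Pi_0$ has marginals $\nu_+$ and $\nu_-$. Moreover,

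$$\int v^{-1}d\Pi_i\le1,\qquad B_i=\Pi_i(v\le i<u)-\Pi_i(u\le i<v). \tag{3.6}$$

We treat the first term of $B_i$ using $h_+$. The second is treated in the same way using $h_-$.

On $\{v<u\}$, put

$$D=\max\{1,\log(u/v)\}^{1/q},\qquad V=v^{1/(q-1)}.$$

Let $r\ge1$ and $t>0$. If $\min(D,V)>r$, then either $r^{q-1}<v\le t$ or $u>te^{r^q}$. Thus $\Pi(v<u,\ \min(D,V)>r)\le h_+(r)$, and

$$\int_{v<u}\min(D,V)\,d\Pi<\infty. \tag{3.7}$$

Split $\{v<u\}$ into $A=\{D\le V\}$ and $A'=\{D>V\}$.

On $A$ we use the inequality $|x_i|\le D+|x_i|^qD^{1-q}$. For its first term, (3.3) and (3.7) give

$$\frac1n\sum_{i\le n}\int_{A\cap\{u>i\}}D\,d\Pi_i\to0\quad\text{w.p. }1.$$

For its second term, note that $[v,u)$ meets at most $2+\log_2(u/v)$ dyadic blocks, so $\sum_{v\le i<u}|x_i|^q/i\le CD^q$. Therefore

$$\mathbf E\sum_i\frac{|x_i|^q}{i}\int_{A\cap\{v\le i<u\}}D^{1-q}\,d\Pi_i\le C\int_AD\,d\Pi<\infty .$$

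By Kronecker's lemma, the corresponding average also tends to zero.

On $A'$, put $q'=q/(q-1)$ and $f_i(M)=\int_{A'\cap\{u>M\}}V\,d\Pi_i$. Write $1=v^{-1/q}v^{1/q}$. Hölder's inequality and (3.6) give $\Pi_i(A'\cap\{u>i\})\le f_i(i)^{1/q'}$. A second application of Hölder's inequality gives

$$\frac1n\sum_{i\le n}|x_i|\,\Pi_i(A'\cap\{u>i\})\le C\Big(\frac1n\sum_{i\le n}f_i(i)\Big)^{1/q'} .$$

This tends to zero w.p. 1 by (3.3) and (3.7). □

**Proof of Theorem 2.2.** Changing the signs of both errors and design leaves $W_n$ unchanged. We may therefore assume that $h=h_+$ has a divergent integral. In particular, $h$ is everywhere positive. We choose the inputs of the construction in four steps.

*Step 1: the levels.* For numbers $\Lambda_j\ge3$, $j\ge2$, put

$$r_j=\Lambda_jd_j^{1/q},\qquad R_j=r_j^q,\qquad g_j=\tfrac12r_j^{q-1},\qquad s_j=d_j/g_j=2\Lambda_j^{1-q}d_j^{1/q}.$$

For any constant value of $\Lambda_j$, the series $\sum s_jh(r_j)$ diverges, because $h$ is monotone and not integrable. Start with $\Lambda_2=3$. Keep $\Lambda_j$ constant until the terms $s_jh(r_j)$ since the last change add up to at least one, then multiply it by $2^{1/(2q^2)}$, and repeat. This gives

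$$\Lambda_j\uparrow\infty,\qquad s_{j+1}/s_j\ge2^{1/(2q)},\qquad\sum_js_jh(r_j)=\infty .$$

Let $c_j$ be the integer power of $4$ in $(h(r_j)/8,\,h(r_j)/2]$. Among the finitely many indices sharing a value of $c_j$, keep only the largest. Call the resulting set $\mathcal J$. Since $s_j$ grows geometrically,

$$\sum_{j\in\mathcal J}s_jc_j=\infty,\qquad\text{and}\qquad\sum_{l\in\mathcal J,\ l>j}c_l\le c_j/3\quad(j\in\mathcal J). \tag{3.8}$$

From now on, $j$ and $l$ range over $\mathcal J$. Set $m_j=c_j/2$ and $\pi_j=\min(1,s_jm_j)$. Then $\sum\pi_j=\infty$.

*Step 2: the blocks.* Letting $t\to\infty$ in (2.1) shows that $\nu_-(r_j^{q-1},\infty)\ge h(r_j)$. Hence there is a least $t_j$ with $\nu_-(r_j^{q-1},t_j]\ge c_j$. For $t<t_j$, (2.1) gives $\nu_+(te^{R_j},\infty)\ge c_j$. Letting $t\uparrow t_j$, we obtain

$$\nu_\pm(A_j^\pm)\ge c_j,\qquad\text{where }A_j^-=(r_j^{q-1},t_j],\quad A_j^+=[t_je^{R_j},\infty).$$

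Since $R_j\ge9d_j$, at least $2d_j$ integers $k$ satisfy

$$t_je^{R_j/3}\le2^k\le t_je^{2R_j/3}, \tag{3.9}$$

and each of them is at least $d_j$. Also $\sum_{l<j}d_l<d_j$. We can therefore choose successively disjoint sets $K_j$, each consisting of $d_j$ integers satisfying (3.9). The design, the clocks and the probabilities $z_j$ are now fixed.

*Step 3: the conditional laws.* For either sign, put

$$f_j^\pm=\frac{c_j\,\mathbb 1_{A_j^\pm}}{\nu_\pm(A_j^\pm)}\le1,\qquad\tilde f_j^\pm=\Big(f_j^\pm-\sup_{l>j}f_l^\pm\Big)^+ .$$

By telescoping, $\sum_j\tilde f_j^\pm\le1$. By (3.8), $\int\tilde f_j^\pm\,d\nu_\pm\ge2c_j/3$. Scale each $\tilde f_j^\pm$ down so that this integral equals $m_j$.

Let $G_j$ be the measure whose density with respect to $F$ is $\tilde f_j^+(u)$ for $u>0$, is $\tilde f_j^-(-u)$ for $u<0$, and is zero at $u=0$. Then $\sum_jG_j\le F$. The measure $H_j=(g_j/m_j)G_j$ is carried by $(-A_j^-)\cup A_j^+$ and satisfies

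$$\int u^+\,dH_j=\int u^-\,dH_j=g_j .$$

Its total mass $|H_j|$ is thus at most $2g_j/r_j^{q-1}=1$.

Since $z_j\le\pi_j/d_j\le m_j/g_j$, the measure $F-\sum_jz_jH_j$ is nonnegative. It has mean zero and mass at least $1-\sum_j2^{-j}\ge1/2$. Normalize it to a probability law $F_0$, and put

$$F_j=H_j+(1-|H_j|)F_0 .$$

All these laws have mean zero, and $z_0F_0+\sum_jz_jF_j=F$. The constructed errors therefore belong to $\mathcal M(F)$.

*Step 4: the conditions of Lemma 3.2.* Take $\tau_n\equiv1$. Condition (i) holds because $g_j\ge2^{j/2}$. Condition (iii) holds because $g_jd_j^{1/q-1}=\Lambda_j^{q-1}/2\to\infty$.

For (ii), regard each of the $N$ draws as coming from the positive part of $H_j$, from its negative part, or from $F_0$. We use (3.9) and $d_j,g_j\le R_j$.

- The probability that some draw comes from the positive part is at most $Ng_j/(t_je^{R_j})\le g_je^{-R_j/3}$.
- The negative part contributes, per draw, a variable with mean $-g_j$ and variance at most $t_jg_j$. Its average exceeds $-3g_j/4$ with probability at most $16t_j/(Ng_j)\le32d_je^{-R_j/3}/g_j$.
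- The draws from $F_0$ contribute more than $g_j/4$ to the average with probability at most $4g_j^{-1}\int|u|\,dF_0$.

All three bounds tend to zero, which proves (ii).

After a possible change of sign of the design, Lemma 3.2 gives $\liminf W_n=-\infty$ w.p. 1. Part (b) follows from (3.1). When $p=1$, the Lasso is a soft-thresholded least squares estimator, so $\widehat\beta_n(\lambda)$ lies between $0$ and $\widehat\beta_n(0)$. This gives (a). □

**Proof of Corollary 2.1.** (a) Taking $t=1$ and letting $t\to\infty$ in (2.1) gives

$$h_\pm(r)\le\min\big\{\nu_\pm(e^{r^q},\infty),\ \nu_\mp(r^{q-1},\infty)\big\}. \tag{3.10}$$

The integrals of the two bounds are at most $\mathbf E\epsilon_1^\pm(\log^+\epsilon_1^\pm)^{1/q}$ and $\mathbf E(\epsilon_1^\mp)^{q/(q-1)}$, respectively. This proves the first claim. If, say, $\epsilon_1^-$ has a moment of order $q/(q-1)$, use the second bound for $h_+$ and the first for $h_-$.

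(b) For a sequence $r_l\uparrow\infty$, let $v_l=(2r_l)^{q-1}$ and $u_l=v_le^{r_l^q}$. Give probability $1/(r_lv_l)$ to each of $\pm v_l$, probability $1/(r_lu_l)$ to each of $\pm u_l$, and the rest to $0$. We have $\psi(u_l)+\psi(v_l)=o(r_l)$. So if $r_l$ grows fast enough, this defines an integrable law with the required moment.

Considering $t\ge v_l$ and $t<v_l$ separately gives $h_+(r_l)\ge1/r_l$. A nonincreasing integrable function is $o(1/r)$, so $J_q(F)=\infty$.

(c) Let $u_0=0$, $u_1=4$ and $\mu_1=1$. Recursively, put $\mu_{l+1}=2^{-l}/u_l$ and choose $u_{l+1}>2u_l$ with $\mu_{l+1}\psi(u_{l+1})\ge1$. Give probability $\mu_l/u_l$ to each of $\pm u_l$, $l\ge1$, and the rest to $0$. This law is integrable, and $\mathbf E|\epsilon_1|\psi(|\epsilon_1|)=\infty$.

For $u_{l-1}\le r^{q-1}<u_l$, the choice $t=u_l/2$ gives $h_\pm(r)\le\sum_{k>l}\mu_k\le2^{1-l}/u_l$. This range of $r$ has length at most $u_l$, so $J_q(F)<\infty$.

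(d) Here $\nu_\pm(t,\infty)\sim(c/\gamma)(\log t)^{-\gamma}$. Splitting the infimum at $t=e^{r^q}$ gives

$$h_\pm(r)\ge\min\big\{\nu_\mp(r^{q-1},e^{r^q}],\ \nu_\pm(e^{2r^q},\infty)\big\}.$$

Together with (3.10), this shows that $h_\pm(r)$ has exact order $r^{-q\gamma}$. □

**Proof of Theorem 2.3.** In each part we choose $T_n$ so that the moment assumption implies $\sum\mathbf P(|\epsilon_1|>T_n)<\infty$. By (3.1) and Lemma 3.1, it then suffices to prove that $\sum_{i\le n}|x_iB_i|=o(T_n)$ w.p. 1. In (a) and (b), write $L(t)=\max(1+a,\log t)$.

(a) Let $b_i=L(i)^{1/2-a}$ and $T_i=ib_i$. In the bound $|x_iB_i|\le\int_{|u|>T_i}|x_i||u|\,\kappa_i(du)$, insert

$$|x_i|\le b_iL(|u|)^a+\frac{x_i^2}{b_iL(|u|)^a}.$$

The first term produces $\sum_{i\le n}b_if_i$, where $f_i=\int_{|u|>T_i}|u|L(|u|)^a\kappa_i(du)$. By (3.3), $\sum_{i\le n}f_i=o(n)$. We have $b_i\le Cb_n$ for $\sqrt n<i\le n$, and the indices $i\le\sqrt n$ contribute $O(\sqrt{n\log n})$. Hence $\sum_{i\le n}b_if_i=o(T_n)$.

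For the second term, summing over dyadic blocks and using $a>0$ gives

$$\sum_{i:\,T_i<u}\frac{x_i^2}{T_ib_i}=\sum_{i:\,T_i<u}\frac{x_i^2L(i)^{2a-1}}{i}\le CL(u)^{2a}.$$

So the second terms, divided by $T_i$, form a series with expectation at most $C\,\mathbf E|\epsilon_1|L(|\epsilon_1|)^a<\infty$. Kronecker's lemma applies.

(b) Let $T_i=iL(i)^{-a}$. Now $B_i$ is nonrandom and is $o(L(i)^{-a})$. The Cauchy–Schwarz inequality gives the claim.

(c) Let $T_i=i^{1/\alpha}$. By (3.2),

$$\sum_i\frac{\mathbf E|x_iB_i|}{T_i}\le C\sum_ii^{-1/\alpha}\,\mathbf E\big[|\epsilon_1|\mathbb 1(|\epsilon_1|>i^{1/\alpha})\big]\le C\,\mathbf E|\epsilon_1|^\alpha,$$

and Kronecker's lemma applies again. □

**Proof of Theorem 2.4.** Enlarging $\delta_n$ only strengthens the assertion, so assume that $\delta_n\ge1/\log_2(2n)$. Put

$$\theta_j=\big(\delta_{2^{d_j}}\big)^{1/2},\qquad g_j=\theta_jd_j^{1-a}.$$

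Then $(d_j+1)^{-1/2}\le\theta_j\to0$. Choose $\mathcal J$ so sparse that, for every $j\in\mathcal J$,

$$g_j\le d_j/2,\qquad\sum_{l\in\mathcal J,\ l>j}\theta_l\le2^{-j}g_j .$$

Use the construction with $q=2$, $\pi_j=1$ and $K_j=\{d_j,\dots,2d_j-1\}$. Let $F_0$ be the point mass at zero. Let $F_j$ give probability $g_j/d_j$ to $-d_j$, probability $g_j8^{-d_j}$ to $8^{d_j}$, and the rest to $0$.

We have $\mathbf E[|\epsilon_0|\mathbb 1(Z_0=j)]\le2\theta_jd_j^{-a}$. This gives condition (i) of Lemma 3.2, and also

$$\mathbf E|\epsilon_0|\big\{1+(\log^+|\epsilon_0|)^a\big\}\le C\sum_{j\in\mathcal J}\theta_j<\infty .$$

In (ii), $2^{d_j-1}/d_j\le N\le4^{d_j}$. A positive draw occurs with probability at most $g_j2^{-d_j}\to0$. By Chebyshev's inequality, the negative draws contribute more than $-g_j/2$ to the average with probability at most $4d_j/(Ng_j)\to0$. Thus (ii) holds.

For $n\in\{2^k,2^{k+1}\}$ with $k\in K_j$,

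$$\tau_n\le C\theta_j^2d_j^{1/2-a}=o\big(g_jd_j^{-1/2}\big),$$

and $n\tau_n\to\infty$. Thus (iii) holds, and Lemma 3.2 and (3.1) give the first assertion.

Finally, let $a\ge1/2$ and $\beta>0$. Since $\widehat\beta_n(\lambda)$ lies between $0$ and $\widehat\beta_n(0)$,

$$\inf_{\lambda\ge0}\big|\widehat\beta_n(\lambda)-\beta\big|\ge\min\big\{\beta,\ (\beta-\widehat\beta_n(0))^+\big\}.$$

As $\tau_n\to0$, the second assertion follows from the first. □

## References

Alquier, P. and Doukhan, P. (2011). Sparsity considerations for dependent variables. *Electron. J. Stat.*, **5**, 750–774.

Baxter, J., Jones, R., Lin, M. and Olsen, J. (2004). SLLN for weighted independent identically distributed random variables. *J. Theoret. Probab.*, **17**, 165–181.

Bellow, A. (1989). Perturbation of a sequence. *Adv. Math.*, **78**, 131–139.

Chatterjee, A. and Lahiri, S. N. (2011). Strong consistency of Lasso estimators. *Sankhyā A*, **73**, 55–78.

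Demeter, C. and Jones, R. L. (2004). Besicovitch weights and the necessity of duality restrictions in the weighted ergodic theorem. *Contemp. Math.*, **356**, 127–135.

Elton, J. (1981). A law of large numbers for identically distributed martingale differences. *Ann. Probab.*, **9**, 405–412.

Hong, D. H. (1992). Convergence of weighted averages of martingale difference sequence. KoreaScience, article JAKO199225748114530.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.*, **28**, 1356–1378.

Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.*, **9**, 343–361.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, **58**, 267–288.

Wu, W.-B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.*, **10**, 352–379.
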